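# On the Number of Probes Needed to Reconstruct a Chromosome From a Library That Barely Covers It

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A chromosome can be mapped from binary fingerprints only if the clone library covers it and the probes carry enough information to place the clones. We ask whether both limits can be approached at once. The setting is the Poisson model with $n$ clones of equal length and independent hybridization errors at known rates. Suppose that each probe hits half of the clones and that errors are symmetric, so that an assay carries $C$ bits. We prove that $A\log_2 n$ probes suffice for any $A>\max(4,1/C)$, at every coverage that exceeds the covering threshold by a fixed factor, however close to 1. A method that runs in polynomial time, although not in practical time, then orders all but a vanishing fraction of the clones along the entire chromosome, to any fixed resolution. No method can do this at all such coverages if $A<\max(2,1/C)$. The number of probes is thus determined asymptotically for error rates of 21.5% or more, and within a factor of two for smaller rates. Bounds are given for all probe intensities and for unequal error rates. Finally, for any fixed $A$, the total linking distance prefers a large inversion to the true order when the coverage is close enough to the threshold.

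---

Physical mapping recovers the arrangement of cloned DNA fragments along a chromosome from short fingerprints of those fragments. In mapping by hybridization, a fingerprint records which members of a panel of probes bind to a clone. A project must therefore choose the depth of its library and the size of its panel.

Cuticchia et al. (1992) proposed ordering the clones by minimizing the total linking distance, which is the sum of the Hamming distances between successive fingerprints. Xiong et al. (1996) proved that this estimator is strongly consistent. In their theorem the library is a fixed staircase of overlapping clones, the data are free of errors, and the number of probes tends to infinity. They asked about rates of convergence, about errors, and about methods that use the data matrix directly. For a large genome the relevant limit is different, because the clones far outnumber the probes.

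In that limit each resource has an elementary lower bound. A chromosome that is $L$ clone lengths long has gaps unless the coverage is at least about $\log L$ (Lander and Waterman 1988). A map of $n$ clones contains about $n\log_2 n$ bits (Yu and Speed 1997), which calls for about $(\log_2 n)/C$ probes if an assay carries $C$ bits. Classical design theory trades one resource against the other. Short fingerprints reveal only overlaps longer than some fraction $\theta$ of a clone, and the coverage must then be multiplied by $1/(1-\theta)$.

The closest earlier work on this model is that of Dyer et al. (1995). Answering a question of Alizadeh et al. (1995), they found how many error-free probes are needed to order every clone, and they estimated how many are needed to select a tiling. Those goals differ from ours, which allows a vanishing fraction of misplaced clones. For shotgun sequencing, Motahari et al. (2013a,b) showed that the coverage limit is attainable with sufficiently long reads, even with moderate noise. Two reads, however, share information in proportion to their overlap, whereas two fingerprints with a short overlap share information in proportion to its square. Bagaria et al. (2020) found the threshold for recovering a hidden tour from independent pairwise measurements. Wee et al. (2026) and Wang and Hu (2026) showed that joint comparison beats pairwise comparison when several views of independent objects are matched. None of these results covers the assembly of a whole chromosome from noisy fingerprints.

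Our objective is to show that the trade between probes and coverage ends at an explicit, small multiple of $\log n$ probes. The EXAMPLE section describes the signal that makes this possible, and the MODEL section gives the assumptions. The CONSISTENCY section states the results informally and outlines the proof. The mapping method is defined under METHODS, and the theorems are proved under RESULTS. What remains open is set out in the DISCUSSION.

## EXAMPLE

Suppose that there are about $4\log_2 n$ error-free probes, each hitting half of the clones. Two clones overlapping by a fraction $\theta$ disagree on a probe with probability $1-2^{\theta-1}$. Their mutual information is below a quarter of a bit per probe when $\theta\le0.65$. By Stein's lemma, a test that sees only two fingerprints and has false alarm probability $1/n$ has vanishing power against such an overlap. To span the chromosome with longer overlaps, the library must be nearly three times as deep as covering requires.

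Short overlaps leave a different trace. Take clones of length 1, and three probes whose only nearby sites are at 1.01, 1.03 and 1.05.

| Left end of clone | Fingerprint | Left end of clone | Fingerprint |
|---|---|---|---|
| 0.00 | 0 0 0 | 1.00 | 1 1 1 |
| 0.02 | 1 0 0 | 1.02 | 0 1 1 |
| 0.04 | 1 1 0 | 1.04 | 0 0 1 |
| 0.06 | 1 1 1 | 1.06 | 0 0 0 |

The two groups overlap by only 6%. Yet the probes switch off in the second group in the same order in which they switched on in the first. We call this an *echo*. An echo involving many probes is very unlikely to arise by chance.

## MODEL

Lengths are measured in clone lengths, and logarithms are natural unless a base is shown. The integer $L$ tends to infinity, while $\kappa,\alpha,\lambda>0$ and the error rates stay fixed and are known. An event holds *with high probability* (whp) if its probability tends to 1.

**Assumption 1:** The clones are intervals $[t,t+1]$. Their positions $t$ form a Poisson process on $[0,L]$ with intensity $c=\kappa\log L$.

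The number $n$ of clones satisfies $\log n\sim\log L$. If $\kappa>1$, then whp successive clones overlap, which is the staircase of Xiong et al. (1996). If $\kappa<1$, then whp there are gaps.

**Assumption 2:** There are $m=\lceil\alpha\log L\rceil$ probes. Their sites form independent Poisson processes of intensity $\lambda$ on the line, independent of the library.

The true fingerprint $X(t)\in\{0,1\}^m$ has $X_j(t)=1$ when probe $j$ has a site in $[t,t+1]$. Put $q=e^{-\lambda}$ and $p=1-q$. Let $d$ denote Hamming distance divided by $m$. Then

$$E\,d(X(t),X(t+u))=f(u):=2q\,(1-e^{-\lambda\min(u,1)}),\qquad u\ge0 .$$

**Assumption 3:** Each entry is misread independently, a 0 with probability $a_0$ and a 1 with probability $a_1$, where $w=1-a_0-a_1>0$. The observed rows, one for each clone, are presented in uniformly random order.

These assumptions idealize an experiment. They exclude variable inserts, chimeric clones and repetitive DNA.

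**Information per probe:** An observed entry is positive with probability $r=qa_0+p(1-a_1)$. With $D$ denoting relative entropy, define

$$I_0=D(a_0\|r),\quad I_1=D(1-a_1\|r),\quad I=qI_0+pI_1,\quad I_*=\min(I_0,I_1).$$

Thus $I$ is the mutual information between a true entry and its reading. Define also

$$\rho=\lambda e^{-2\lambda},$$

the intensity of sites that have no other site of the same probe within one clone length. These sites produce echoes.

## CONSISTENCY

With $O(\log n)$ probes, many neighboring clones have identical true fingerprints, so the exact order cannot be recovered. We require instead that the map be right at all distances from a small fraction of a clone up to the whole chromosome.

**Definition 1. (consistency):** An ordering is *$(b,\xi)$-accurate* if, after at most $\xi n$ clones are deleted and the ordering is possibly reversed, any two clones whose positions differ by more than $b$ appear in their true order. A method is *consistent at resolution $b$* if for every $\xi>0$ its output is $(b,\xi)$-accurate whp.

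Let $\alpha^*$ be the infimum of those $\alpha$ for which a consistent method exists for every $\kappa>1$ and every $b>0$. Theorems 1 and 2 show that, under Assumptions 1–3,

$$\max\Big\{\frac1I,\ \frac1{(1+2p)\rho}\Big\}\ \le\ \alpha^*\ \le\ \max\Big\{\frac1{I_*},\ \frac1\rho\Big\}. \tag{1}$$

Take $p=1/2$ and $a_0=a_1=a<1/2$. Then $I=I_*=C\log2$, where $C=1+a\log_2a+(1-a)\log_2(1-a)$, and $\rho=(\log 2)/4$. In units of $\log_2n$, the number of probes lies between $\max(2,1/C)$ and $\max(4,1/C)$. For $a\ge0.215$ the bounds coincide, so the coverage limit and the information limit are attained together. For $a=0$ the information limit is not attainable at minimal coverage. For error-free data and any $\lambda$ we have $I_*\ge\rho$. The two sides of (1) then differ by the factor $1+2p$, which tends to 1 as the probes become rare.

The upper bound is proved in three stages. First, errors are removed by forming consensus fingerprints, following the plan of correcting before assembling used by Motahari et al. (2013b). Second, these fingerprints are linked by similarity and by echoes. If the chromosome is wound on a cylinder with one clone length per turn, echoes run parallel to the axis. A break in the map must interrupt almost all of these parallel tracks, by a shortage of clones or of echoes. Third, the breaks that do occur are shown to have interleaved sides, and this identifies which contigs to join.

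## METHODS

**Binomial estimates:** Let $H$ be the binary entropy function. Suppose that each of $m$ independent trials fails with probability at most $e^{-\pi}$, where $0\le\pi\le1$. A union bound over sets of failing trials gives, for $0<u<1/2$,

$$P[\text{at most } um \text{ successes}]\le\exp\{-m(\pi-u-H(u))\}. \tag{2}$$

The probability that more than $um$ probes have a site in a given interval of length $2v$ is at most $2^m(2\lambda v)^{um}$. This is below $L^{-2}$ for small $v$. Covering the chromosome by $O(L)$ such intervals proves the following.

(C) For every $u>0$ there is $v>0$ such that whp no interval of length $v$ in $[0,L+1]$ contains sites of more than $um$ probes. In that case $d(X(t),X(t'))\le2u$ whenever $|t-t'|\le v$.

**Matching:** A row $y$ *matches* $x\in\{0,1\}^m$ *with tolerance $u$* if

$$\#\{j:x_j=i,\ y_j\ne i\}-a_i\,\#\{j:x_j=i\}\le um\qquad (i=0,1). \tag{3}$$

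If $y$ is a reading of $x'$, the left side has mean $w\,\#\{j:x_j=i,\ x'_j\neq i\}$. Hoeffding's inequality therefore gives the first two of the following facts.

(M1) If $d(x,x')\le u/2$, the match fails with probability at most $2e^{-u^2m/2}$.

(M2) If $d(x,x')\ge4u/w$, the match holds with probability at most $e^{-2u^2m}$.

(M3) If $x$ is fixed and $y$ has independent Bernoulli($r$) entries, the match holds with probability at most $\exp\{-m(I_*-\phi(u))\}$. Here $\phi(u)\to0$ as $u\to0$, and $\phi$ does not depend on $x$.

(M4) Changing $vm$ entries of $x$ increases the required tolerance by at most $v$.

For (M3), apply Chernoff's bound to the two independent counts in (3), with fixed tilts that nearly attain $I_0$ and $I_1$. Fact (M4) is immediate from (3).

**Constants:** Suppose that $\kappa>1$ and $\alpha\min(I_*,\rho)>1$, and fix $b>0$. Choose $g$ with $1<g<\min(\kappa,\alpha\rho)$ and $\gamma>0$ with $\alpha I_*>1+2\gamma$. Put $\beta=\lambda q/2$, so that $\beta\le1/(2e)<1/5$. Choose $0<\delta<1/10$ so small that $\delta_1=\alpha(3\delta+H(3\delta))$ satisfies

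$$g(1-2\delta)-\delta_1>1,\qquad g(1-2\delta)(1-\beta)-\delta_1>\tfrac45,\qquad \delta_1<2\alpha\beta\rho. \tag{4}$$

Then choose positive constants

$$h,\quad \sigma,\quad \omega,\quad \tau,\quad \varepsilon,\quad 1/K,\quad s$$

in this order, each sufficiently small in terms of everything before it. We take $1/\sigma$, $\sigma/\tau$, $\tau/s$ and $K$ to be integers. We also require $h\le\min(b,1)/30$ and $\alpha\rho_\sigma>g$, where $\rho_\sigma=\lambda e^{-2\lambda(1+\sigma)}$. Put $\zeta=f(h)$ and $\varepsilon'=w\varepsilon/8$.

**The mapping method:**

*Step 1 (consensus).* A *vertex* is a vector in $\{0,1\}^m$ that is matched with tolerance $\varepsilon'$ by at least $K$ rows.

*Step 2 (links).* Connect vertices $x,x'$ by a *short link*, of length 1, if $d(x,x')\le\zeta$. Next consider, for $R\le\sigma/\tau$, any vertices $u_1,\dots,u_{2R}$ within distance $\zeta$ of $x$ and any vertices $v_1,\dots,v_{2R}$ within distance $\zeta$ of $x'$. For $1\le i\le R$, let $A_i$ be the set of probes on which $u_l$ is 0 for $l<2i$ and 1 for $l\ge2i$. Let $B_i$ be the set on which $v_l$ is 1 for $l<2i$ and 0 for $l\geq 2i$. Connect $x,x'$ by an *echo link*, of length $20/h$, if for some such choice

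$$\max_i|A_i|\le\omega m,\qquad \sum_i|A_i\cap B_i|\ge\delta^2\sigma m/2. \tag{5}$$

Write $\Delta$ for path distance in the resulting graph.

*Step 3 (joins).* A *contig* is a component of diameter greater than $\log L$. In each contig choose two vertices at maximal distance, its *poles*. The balls of radius $\log L$ about the poles are its two *ends*. Join two different ends if one contains vertices $x_1,x_3$ and the other contains vertices $x_2,x_4$ such that, in every coordinate,

$$x_2\le\max(x_1,x_3),\qquad x_3\le\max(x_2,x_4). \tag{6}$$

*Step 4 (ordering).* If the joins arrange the contigs in one chain, traverse it, and rank the vertices of each contig by their distance from the pole at which it is entered. Give each clone the rank of any contig vertex that it matches with tolerance $\varepsilon'$. Put the remaining clones last, and break ties arbitrarily. If there is no such chain, return any ordering.

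There are $2^m=L^{O(1)}$ possible vertices, and each test involves a bounded number of them. The running time is therefore polynomial in $n$ and $L$.

## RESULTS

**Theorem 1 (consistency at every coverage above the covering threshold):** *Under Assumptions 1–3, let $\kappa>1$ and $\alpha\min(I_*,\rho)>1$. For every $b>0$, the method above, with suitable constants, is consistent at resolution $b$.*

The proof uses five lemmas and the following terms.

- A *grid point* is a multiple $t$ of $s$ in $[0,L)$, and *cell* $t$ is $[t,t+s)$. A *block* is an interval $[i\sigma,(i+1)\sigma)$ with $i$ an integer.
- A cell is *occupied* if it contains at least $2K$ clone positions, and *vacant* otherwise. Cells are vacant independently, each with probability $L^{-\kappa s+o(1)}$.
- A site is *isolated* if its probe has no other site within distance $1+\sigma$. A cell is *silent* if fewer than $\delta sm$ probes have an isolated site in it.
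- A *location* of a vertex $x$ is any grid point $t$ with $d(x,X(t))\le\varepsilon$. Statements about locations hold for every choice of them.

By (C), whp three bounds hold along the whole chromosome. The fingerprint $X(t)$ changes by at most $\zeta$ over distance $2\sigma$. It changes by at most $\varepsilon'/2$ over distance $s$. At most $\omega m$ probes have a site in any interval of length $\tau$.

**Lemma 1 (consensus):** *Whp every vertex has a location, and $X(t)$ is a vertex for every occupied cell $t$.*

**Proof:** Fix $x\in\{0,1\}^m$. By (M3), a given interval $[k,k+1)$ contains the position of a clone matching $x$ with probability at most $cL^{-1-\gamma}$. These events are independent for integers $k$ of the same parity. Hence at least $2K_1$ of them occur with probability at most $2(cL^{-\gamma})^{K_1}$.

Call a matching clone at position $t$ *false* if $d(x,X(t))\ge\varepsilon/2$. Given all positions and sites, the rows are independent. By (M2), some interval $[k,k+1)$ contains $K_1$ false clones with probability at most $L(ce^{-2\varepsilon'^2m})^{K_1}$.

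For a large constant $K_1$, both bounds are $o(2^{-m})$. Take $K\ge2K_1^2$. Then whp no $x$ has $K$ false clones, so every vertex is matched by a clone that is not false. The cell of that clone supplies a location.

Now let cell $t$ be occupied. If $X(t)$ is not a vertex, at least $K$ of the first $2K$ clones in the cell fail to match it. By (M1) this has probability at most $4^K(2e^{-\varepsilon'^2m/2})^K$, which is below $L^{-2}$ for large $K$. ∎

The *vertices of a block* are the vectors $X(t)$ for its occupied cells. Vertices of the same block or of adjacent blocks have short links. Call a grid point $t$ *open* if cells $t$ and $t+1$ are occupied and cell $t+1$ is not silent. Call the step from block $J$ to block $J+1$ *open* if at least a fraction $\delta$ of the grid points of $J$ are open, and *closed* otherwise. Here $J+1$ is the translate of $J$ by one clone length.

**Lemma 2 (links):** *Whp the following hold.*

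*(a) Locations of equal or short-linked vertices differ by less than 1. Locations of echo-linked vertices differ by less than 3.*

*(b) If the step from $J$ to $J+1$ is open, the vertices of the two blocks lie in one component.*

**Proof:** (a) At grid points at least 1 apart, a probe gives equal entries with probability $1-2pq\le e^{-2\rho}$, because $p\ge\lambda q$. By (2) and $\alpha\rho>1$, the two fingerprints are within $\zeta+2\varepsilon$ with probability $o(L^{-2})$. A union bound proves the first assertion.

Suppose that echo-linked vertices have locations at least 3 apart. By the first assertion, the locations of the $u_l$ and of the $v_l$ form two bounded groups more than 1 apart. There are $O(L^2)$ choices for these groups. Replace each $u_l$ and $v_l$ by the true fingerprint at its location. This affects at most $4R\varepsilon m$ probes, so the true fingerprints satisfy

$$\max_i|A_i|\le2\omega m,\qquad\sum_i|A_i\cap B_i|\ge k:=\lceil\delta^2\sigma m/4\rceil .$$

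For fixed locations the two arrays are independent. Their joint law is therefore unchanged if the columns of the second are permuted at random. The $B_i$ are disjoint, and $k$ specified columns from their union all land in the corresponding sets $A_i$ with probability at most $(2\omega m/(m-k))^k\le(4\omega)^k$. The displayed event thus has probability at most $2^m(4\omega)^k$, which is below $L^{-3}$ for small $\omega$.

(b) Divide $J$ into intervals of length $\tau$. In the $i$th of those that contain open points, let $t_{2i-1}\le t_{2i}$ be the first and last open points. Put $u_l=X(t_l)$ and $v_l=X(t_l+1)$. A probe in $A_i$ has a site between $t_{2i-1}+1$ and $t_{2i}+1$, so $|A_i|\le\omega m$.

Let $t$ be open with $t_{2i-1}\le t<t_{2i}$, and let $z$ be an isolated site in cell $t+1$. Almost surely, $[t_l,t_l+1]$ contains $z$ exactly when $l\ge2i$, and $[t_l+1,t_l+2]$ contains $z$ exactly when $l<2i$. All these intervals lie within $1+\sigma$ of $z$, so they contain no other site of its probe. That probe belongs to $A_i\cap B_i$.

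There are at least $\delta\sigma/s-\sigma/\tau\ge\delta\sigma/(2s)$ such points $t$. Each supplies at least $\delta sm$ probes, and isolation prevents a probe from being counted twice. So (5) holds with $x=u_1$ and $x'=v_1$. ∎

Call an integer $k\in[2,L-3]$ *solid* if every cell in $[k-2,k+3)$ is occupied. Its *zone* is the set of vertices with a location in that interval. A zone is connected and has bounded diameter. An integer fails to be solid with probability at most $L^{-\kappa s+o(1)}$, independently for integers at least 5 apart. There is therefore a constant $\ell$ such that whp any $\ell$ successive integers in $[0,L]$ include a solid one.

A *break* is a pair of consecutive solid integers $k<k'$ whose zones lie in different components. Necessarily $k'-k\ge6$. The breaks and the two extremities of the chromosome are called *stations*.

**Lemma 3 (breaks):** *Whp the following hold, where $|\cdot|$ denotes total length.*

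*(a) Every break has a defect. This is a union $V$ of vacant cells together with a union $U$ of silent cells, both in $[k+2,k'-1)$, such that $1-2\delta\le|V|+|U|\le1$.*

*(b) Different stations are at least $\sqrt L$ apart.*

*(c) Every break contains occupied cells $t_1<t_2<t_3<t_4$ with $t_3=t_1+1$ and $t_4=t_2+1$, such that $X(t_1),X(t_3)$ lie in the component of $k$ and $X(t_2),X(t_4)$ lie in that of $k'$.*

**Proof:** (a) A *track* is a sequence of grid points $t,t+1,t+2,\dots$ that starts in $[k+2,k+3)$ and stops in $[k'-2,k'-1)$. There are $1/s$ tracks. Those starting in one block form a *lane*. By Lemma 2(b), every lane has a closed step. Mark it if it is the only one in the lane, and otherwise mark two closed steps.

Discard each track whose point at the start of a marked step is open. This removes at most a fraction $2\delta$ of the tracks. If a remaining track has a vacant cell, put one such cell in $V$. Otherwise the track is fully occupied, so each marked step leads it into a silent cell. Put that cell in $U_1$ if the lane has one mark, and put both cells in $U_2$ if it has two. Then

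$$1-2\delta\le|V|+|U_1|+|U_2|/2\le1. \tag{7}$$

Let $U$ consist of $U_1$ and one cell from each pair in $U_2$. This proves (a).

(b) The isolated sites of one probe have intensity $\rho_\sigma$. Two of them cannot lie within distance $1+\sigma$. At larger distances their two exclusion intervals cover length at least $3(1+\sigma)$, so their pair intensity is at most $\rho_\sigma\lambda q$. For a fixed set $U$ with $|U|\le1$, Bonferroni's inequality shows that the probability $\pi(U)$ of an isolated site in $U$ satisfies

$$(1-\beta)\rho_\sigma|U|\le\pi(U)\le\rho. \tag{8}$$

Vacancy is independent of the sites. By (2) and (4), a fixed pattern $(V,U)$ is a defect with probability at most

$$L^{-\kappa|V|-\alpha\pi(U)+\delta_1+o(1)}\le L^{-4/5}.$$

There are boundedly many patterns for each $k$. Defects of different breaks are at least 3 apart, and patterns so separated occur independently. Hence two breaks within distance $\sqrt L$ occur with probability $O(L^{3/2-8/5})$. A break that close to an extremity occurs with probability $O(L^{1/2-4/5})$.

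(c) Consider a fixed pattern $(V,U_1,U_2)$ satisfying (7) in which $U_1$ lies in an interval of length 1. A probe cannot have two isolated sites in $U_1$. Bonferroni's inequality, (7) and $\lambda q<1/2$ now give

$$\pi(U_1\cup U_2)\ge\rho_\sigma\Big[|U_1|+|U_2|-\lambda q|U_2|\big(|U_1|+\tfrac12|U_2|\big)\Big]\ge\rho_\sigma\big(|U_1|+\tfrac12|U_2|\big).$$

By (2) and (4), the pattern occurs with probability at most $L^{-g(1-2\delta)+\delta_1+o(1)}=o(1/L)$. So whp no break has such a pattern.

At every break, then, $U_1$ contains cells $z<z'$ with $z'-z\ge1$. They lie on different tracks, so $z'-z$ is not an integer. Both tracks are fully occupied, and their lanes have only one closed step each. By Lemma 2(b), the track of $z$ lies in the right component from $z$ onward, and the track of $z'$ lies in the left component up to $z'-1$.

Put $t_1=z'-2$ and $t_3=z'-1$. Let $t_2$ be the point of $z+\mathbb Z$ between them, and put $t_4=t_2+1$. Since $z-1<t_1$, $z\le t_2$ and $t_4<z'$, these points lie on the required parts of the two tracks. ∎

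The breaks divide the solid integers into *runs*.

**Lemma 4 (contigs):** *Whp the contigs correspond one to one to the runs, and the poles of a contig are located within $O(1)$ of the two stations bounding its run. Each end is located within $O(\log L)$ of its station. It contains all vertices of its contig located within any fixed distance of that station.*

**Proof:** By Lemma 2(a), a path cannot pass a solid integer without entering its zone. The zones of one run therefore lie in one component, different runs give different components, and each of these components extends only $O(1)$ beyond its run. Every other component is confined to an interval of bounded length.

Vertices with a common location have a short link. A path confined to a bounded interval can therefore be shortened to bounded length. Thus the other components have bounded diameter, whereas those of the runs are contigs by Lemmas 2(a) and 3(b).

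The same shortening bounds the distance between consecutive zones of a run, and the distance from any vertex of its contig to a neighboring zone. So there is a constant $B$ such that vertices of one contig with locations $t,t'$ satisfy

$$(|t-t'|-1)/3\le\Delta\le B(1+|t-t'|). \tag{9}$$

Let $o,o'$ be the poles, with $o$ located to the left. Let $x$ be a vertex in the first zone of the run, and suppose that it is located to the left of $o$. A shortest path from $x$ to $o'$ has a vertex $x'$ located within 3 of $o$. Hence

$$\Delta(o,o')\ge\Delta(x,o')\ge\Delta(x,x')+\Delta(o,o')-4B.$$

By (9), $o$ is located within $O(1)$ of $x$. The same argument applies to $o'$, and (9) gives the assertions about the ends. ∎

**Lemma 5 (joins):** *Whp Step 3 joins two ends if and only if they meet at a break.*

**Proof:** For the points of Lemma 3(c), the interval $[t_2,t_2+1]$ is covered by the unit intervals starting at $t_1$ and $t_3$. Likewise $[t_3,t_3+1]$ is covered by those starting at $t_2$ and $t_4$. So (6) holds, and by Lemma 4 the two ends at a break are joined.

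Suppose that ends at different stations are joined, and let $\nu\in\{0,1,2\}$ of these stations be breaks. Let $(V,U)$ and $(V',U')$ be their defects, taken to be empty at an extremity. Now write $t_1,\dots,t_4$ for the locations of the vertices in (6). There are $L^{\nu+o(1)}$ choices for the stations, patterns and locations. Fix one choice. By Lemmas 3(b) and 4, we may assume that the two groups are far enough apart for their sites to be independent.

Say that a probe *objects* if it has an isolated site in $U\cup U'$, or if its true entries at $t_1,\dots,t_4$ violate (6). For the supposed join to occur, at most $(2\delta+4\varepsilon)m\le3\delta m$ probes can object. We bound the probability that a given probe $j$ does not object.

Let $F$ and $F'$ be the events that it has no isolated site in $U$ and in $U'$, respectively. By (8),

$$P[F,\ X_j(t_3)=1]\ge p-\rho .$$

We claim also that

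$$P[F,\ X_j(t_1)=X_j(t_3)=0]\ge q^2(1-1/e)^2.$$

Let $T$ be the union of the unit intervals starting at $t_1$ and $t_3$, and consider three events.

1. The set $T$ contains no site. This has probability at least $q^2$.
2. If the two intervals are separated by a gap shorter than 1, that gap does not contain exactly one site. This has probability at least $1-1/e$, and it excludes an isolated site in the gap.
3. To each point outside $T$ and outside any such short gap, assign a unit interval that contains it and avoids both. No site in $U$ is alone in its assigned interval. The expected number of such sites is at most $\lambda q\le1/e$, so this event has probability at least $1-1/e$.

The three events concern disjoint regions and are independent, which proves the claim. The same two bounds hold at the other station.

The two ways of violating (6) are mutually exclusive. Hence the probability $v$ that $F$, $F'$ and a violation all occur is at least $2q^2(1-1/e)^2(p-\rho)$. Jensen's inequality, followed by the weighted inequality of arithmetic and geometric means, gives

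$$\frac{p-\rho}{\lambda^2q}=\int_0^1\big[(1-u)e^{\lambda u}+e^{-\lambda u}\big]du\ge\tfrac12e^{\lambda/3}+e^{-\lambda/2}\ge\big(\tfrac56\big)^{3/5}\big(\tfrac52\big)^{2/5}>1.29 .$$

Since $2(1-1/e)^2>0.79$, it follows that $v\ge\lambda^2q^3=2\beta\rho$. By (8), the probability of no objection is

$$P[F]P[F']-v\le\exp\{-(1-\beta)\rho_\sigma(|U|+|U'|)-2\beta\rho\}\le\exp\{-\rho_\sigma(|U|+|U'|)\}. \tag{10}$$

For $\nu\ge1$, apply (2) and include the probability that $V$ and $V'$ are vacant. The fixed choice occurs with probability at most $L^{-\nu g(1-2\delta)+\delta_1+o(1)}$. For $\nu=0$, the middle expression in (10) gives the bound $L^{-2\alpha\beta\rho+\delta_1+o(1)}$. By (4), the sum over all choices tends to 0. ∎

**Proof of Theorem 1:** By Lemmas 4 and 5, whp the contigs form one chain in the correct order and orientation. Suppose without loss of generality that it is traversed from left to right. Call a clone at position $t$ *regular* if:

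1. it is more than $\log L$ from every station;
2. all cells within distance 10 of $t$ are occupied;
3. $|d(X(t'),X(t''))-f(|t'-t''|)|\le\varepsilon$ for all grid points $t',t''$ within distance 10 of $t$;
4. its row matches the fingerprint of its cell with tolerance $\varepsilon'$, and does not match $X(t')$ with tolerance $2\varepsilon$ for any grid point with $|t'-t|>h$.

Whp all but $o(n)$ clones are regular. For condition 1, there are $O(\sqrt L)$ stations, and whp every unit interval holds at most $(\log L)^2$ positions. Conditions 2 and 3 fail for a given clone with probability $o(1)$. So does condition 4. Its first part follows from (M1). The grid points at distance at least 1 contribute $O(L^{-\gamma})$ by (M3). At each of the boundedly many others, whp $d(X(t),X(t'))\ge\zeta/2$, and (M2) applies.

By (M4), a regular clone at $t$ receives the rank of a vertex $x$ whose locations are within $h$ of $t$. This vertex lies in the contig of the surrounding run. So regular clones in different runs are correctly ordered.

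Within distance 10 of $t$, vertices whose locations differ by at most $h/2$ have a short link, and those whose locations differ by at least $2h$ do not. Two vertices whose locations there differ by $u$ thus have $\Delta\le1+4u/h$. An echo link spans less than 3 and has length $20/h$, so no shortest path uses one there.

Let $x'$ be the vertex of a regular clone in the same run, at a position beyond $t+b$. A shortest path from the left pole $o$ to $x'$ has a vertex $y$ located at most $2h$ to the left of $x$. Hence $\Delta(y,x)\le9$. Ten further links cannot take the path beyond $t+21h$, while $x'$ is located beyond $t+29h$. Therefore

$$\Delta(o,x')>\Delta(o,y)+10>\Delta(o,x),$$

and the two clones are correctly ordered. ∎

**Lower bounds:** Fix $0<\theta<1$. Call $x$ a *joint* if no clone position lies in $(x-1+\theta,x)$. This has probability $L^{-\kappa(1-\theta)}$. Clones on opposite sides of a joint overlap by at most $\theta$.

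Suppose that each probe is given a symbol at $x$ from a finite alphabet, by a fixed rule applied to the positions, relative to $x$, of its sites within a distance $W\geq 1$. Let $P_0$ be the law of the symbol. Let $Q$ be a law on pairs of symbols. Let $Q_m\to Q$ be empirical distributions of size $m$ that have equal marginals and vanish wherever $Q$ does.

For multiples $x\in[L/5,2L/5]$ and $x'\in[3L/5,4L/5]$ of $3W$, let $E_{xx'}$ be the event that both are joints and that the $m$ pairs of symbols have empirical distribution $Q_m$. Let $N$ count these events.

**Lemma 6 (pairs of joints):** *If $\alpha D(Q\|P_0\otimes P_0)<2-2\kappa(1-\theta)$, then $EN\to\infty$ and $N/EN\to1$ in mean square.*

**Proof:** The empirical distribution $Q_m$ has probability $\exp\{-mD(Q\|P_0\otimes P_0)+o(m)\}$ (Cover and Thomas 2006, Chapter 11), so $EN\to\infty$. Let $\pi_1$ be the probability that a given point is a joint whose symbols have the marginal distribution of $Q_m$. Since $EN\le(L\pi_1)^2$, we have $L\pi_1\to\infty$.

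Events with no common point are independent. By symmetry among the probes, two events with one common point occur together with probability $P[E_{xx'}]^2/\pi_1$. Hence $\operatorname{Var}N/(EN)^2\le1/EN+O(1/(L\pi_1))$, which tends to 0. ∎

**Theorem 2 (limits on every method):** *Under Assumptions 1–3, no method is consistent at any fixed resolution in each of the following cases:*

*(a) $\alpha I<1$;*

*(b) $\kappa<1$;*

*(c) $\alpha(1+2p)\rho<1$ and $\kappa<\kappa_0$, where $\kappa_0>1$ depends only on $\alpha$ and $\lambda$.*

**Proof:** (a) Suppose that a method is consistent at resolution $b$, and fix $\xi>0$. Condition on values $n\ge L$ for which its conditional probability of being $(b,\xi)$-accurate tends to 1. The vector $T$ of integer parts of the positions has entropy $n\log L$. The positions are independent of the sites. The information in the data about $T$ is thus at most the information about the positions given the sites, which is at most $nmI$.

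Given an accurate ordering, $T$ is determined by its orientation, the deleted set, the deleted coordinates, the running maxima of the remaining coordinates, and their shortfalls from those maxima. There are at most $2^{n+L}$ sequences of maxima, and each shortfall is at most $b+1$. So the conditional entropy of $T$ given the data is at most $(\xi+o(1))n\log L$. It follows that $\alpha I\ge1-\xi$ for every $\xi$.

(b, c) We find an inversion that leaves the data unchanged. The square-root weighting below is the one that governs swaps in database alignment (Cullina et al. 2018).

A joint $x$ has a *core* $[x,x+\theta]$ and two *flanks*, $[x-1+\theta,x]$ and $[x+\theta,x+1]$. Every clone that meets the core contains the flank on its own side. For a given probe, assign to each side a state:

- 1 if its flank contains a site;
- 0 if neither its flank nor the core contains a site;
- $*$ if the core contains a site and its flank does not.

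The symbol is the pair of states. Put $q'=e^{-\lambda(1-\theta)}$, $w_0=q$, $w_1=1-q'$ and $w_*=q'-q$. Call the pairs $00$, $01$, $10$, $11$, ${*}1$ and $1{*}$ *allowed*. For these, $P_0(i,j)=w_iw_j$, except that $P_0(0,0)=w_0^2e^{\lambda\theta}$. The only other possible pair is ${*}{*}$, which has probability $\rho\theta+O(\theta^2)$.

Write $(i,j)$ and $(k,l)$ for the symbols at $x$ and $x'$. Let $\mathcal A$ be the set of quadruples for which $(i,j)$, $(k,l)$, $(i,k)$ and $(j,l)$ are all allowed. On $\mathcal A$ define

$$Q(i,j,k,l)=Z^{-1}\sqrt{P_0(i,j)P_0(k,l)P_0(i,k)P_0(j,l)},$$

where $Z$ normalizes. This law is invariant under $j\leftrightarrow k$ and under $(i,j)\leftrightarrow(k,l)$. The first symmetry gives $D(Q\|P_0\otimes P_0)=-\log Z$.

On $\mathcal A$, the exchange $j\leftrightarrow k$ changes $P_0\otimes P_0$ by a factor $1+O(\theta)$. Geometric and arithmetic means then agree to second order, so $Z=(P_0\otimes P_0)(\mathcal A)+O(\theta^2)$. To first order, a quadruple lies outside $\mathcal A$ in two ways. One of the two joints may have symbol ${*}{*}$. Or one of the four sides may have state $*$, with present partner 1 and new partner 0, which has probability $\lambda\theta q\cdot p\cdot q+O(\theta^2)$ for each side. Thus

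$$D(Q\|P_0\otimes P_0)=2(1+2p)\rho\,\theta+O(\theta^2).$$

Obtain $Q_m$ by rounding $mQ$ down and giving the remainder to $(1,1,1,1)$. This preserves both symmetries. In case (b), the hypothesis of Lemma 6 holds for small $\theta$. In case (c), it holds at $\kappa=1$ for a small $\theta$, and hence for all $\kappa$ below some $\kappa_0>1$.

On $E_{xx'}$, forget a probe's sites in a core when its symbol there is $11$, since they affect no clone. Attach every other core site to the side whose state is $*$. Now reflect about the midpoint of $[x,x'+\theta]$ all clones between the joints, all sites between the cores, and the core sites attached to the two inner sides. The symbols become $(i,k)$ and $(j,l)$, which are allowed. Every clone keeps its true fingerprint, and we let it keep its label and its observed row.

This operation is an involution of $E_{xx'}$. It preserves the probability of the array of symbols, because $Q_m$ is invariant under $j\leftrightarrow k$. Given the symbols, the nonempty flanks and attached cores are independent Poisson processes conditioned to be nonempty. The remaining sites and the clone positions also have laws invariant under the reflection. So the involution preserves probability.

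Let $S$ be the event that the output is $(b,1/100)$-accurate and that every interval of length $L/20$ in $[0,L]$ holds at least $n/25$ positions. The second condition holds whp. Suppose that $S$ held for a configuration and for its image, which have the same output. We could then choose clones deleted in neither, with original positions in $[0,0.05L]$, $[0.4L,0.45L]$ and $[0.5L,0.55L]$. The inversion changes which of these three lies in the middle, a contradiction.

Hence $P[S\cap E_{xx'}]\le P[E_{xx'}]/2$. Summing gives $E[N1_S]\le EN/2$, and Lemma 6 yields $P[S]\le1/2+o(1)$. ∎

Lemma 6 also shows how the total linking distance misjudges short overlaps.

**Theorem 3 (linking distance prefers an inversion):** *Under Assumptions 1–3, for every $\alpha>0$ and $b\ge1$ there is $\kappa_1>1$ such that the following holds whp when $1<\kappa<\kappa_1$. Take any ordering whose successive positions differ by at most $b$, such as the true order. Its total linking distance is strictly decreased by reversing some stretch whose first and last clones are at least $L/6$ apart.*

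**Proof:** Give probe $j$ the symbol 0 at $x$ if $X_j(t)=0$ throughout $|t-x|\le b$, the symbol 1 if $X_j(t)=1$ throughout, and the symbol 2 otherwise. Obtain $Q$ from $P_0\otimes P_0$ by adding $2\lambda\theta$ at $(0,0)$ and $(1,1)$ and subtracting it at $(0,1)$ and $(1,0)$. For small $\theta$ this is a symmetric law with marginals $P_0$, and $D(Q\|P_0\otimes P_0)=O(\theta^2)$. Round it symmetrically to obtain $Q_m$. Lemma 6 applies for a small $\theta$ and all $\kappa$ below some $\kappa_1>1$.

Condition on the positions and on the symbols at all candidate points, and take the first pair for which $E_{xx'}$ holds. The probes remain independent. For one clone within $b$ of $x$ and another within $b$ of $x'$, the expected distance $d$ between their rows is

$$2r(1-r)-4w^2\lambda\theta+o(1).$$

True entries of clones on opposite sides of one joint have covariance at most $q^2(e^{\lambda\theta}-1)\le\lambda\theta$. Since $Q$ has marginals $P_0$, the expected distance for such a pair is at least $2r(1-r)-2w^2\lambda\theta-o(1)$. Whp only $O((\log L)^2)$ clones are involved. By Hoeffding's inequality, whp every distance of the first kind is smaller than every distance of the second kind.

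The ordering must cross both joints, say by a step from $u$ to $v$ and a later step from $u'$ to $v'$. Reversing the stretch from $v$ to $u'$ replaces these two distances of the second kind by two of the first. ∎

## DISCUSSION

In this model a minimum detectable overlap is a feature of comparing clones two at a time. Once the panel exceeds the upper bound in (1), any fixed proportional excess over the covering threshold gives a map of the whole chromosome. For probes that hit half of the clones, symmetric error rates up to 21% do not change our sufficient number of probes. Beyond 21.5%, that number is asymptotically the least that information theory allows.

The results fall short in two respects. First, the bounds in (1) do not meet for accurate assays. We suspect that the constant 2, rather than 4, is correct for probes that hit half of the clones. Reaching it would seem to require matching all contig ends simultaneously, and we have not proved this. Second, Theorem 3 shows that a minimizer of the linking distance must place distant clones side by side. It does not show that the minimizer is inconsistent in the sense of Definition 1, which forgives a few misplaced clones.

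The method is a proof of attainability. Its running time has a very large exponent, and its guarantees are asymptotic, with constants that deteriorate as $\kappa$ approaches 1. The proof also uses equal clone lengths to align the tracks. Clones of unequal length still meet shared sites in a common order, so it would be useful to know whether echoes can be exploited in that setting, and whether a fast score based on them improves real maps.

## LITERATURE CITED

Alizadeh, F., R. M. Karp, L. A. Newberg and D. K. Weisser, 1995 Physical mapping of chromosomes: a combinatorial problem in molecular biology. Algorithmica 13: 52–76.

Bagaria, V., J. Ding, D. Tse, Y. Wu and J. Xu, 2020 Hidden Hamiltonian cycle recovery via linear programming. Oper. Res. 68: 53–70.

Cover, T. M., and J. A. Thomas, 2006 *Elements of Information Theory*, Ed. 2. Wiley, Hoboken, NJ.

Cullina, D., P. Mittal and N. Kiyavash, 2018 Fundamental limits of database alignment. arXiv:1805.03829.

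Cuticchia, A. J., J. Arnold and W. E. Timberlake, 1992 The use of simulated annealing in chromosome reconstruction experiments based on binary scoring. Genetics 132: 591–601.

Dyer, M., A. Frieze and S. Suen, 1995 Ordering clone libraries in computational biology. J. Comput. Biol. 2: 207–218.

Lander, E. S., and M. S. Waterman, 1988 Genomic mapping by fingerprinting random clones: a mathematical analysis. Genomics 2: 231–239.

Motahari, A., G. Bresler and D. Tse, 2013a Information theory of DNA shotgun sequencing. IEEE Trans. Inform. Theory 59: 6273–6289.

Motahari, A., K. Ramchandran, D. Tse and N. Ma, 2013b Optimal DNA shotgun sequencing: noisy reads are as good as noiseless reads. arXiv:1304.2798.

Wang, R., and J. Hu, 2026 Shared information governs multi-view planted matching. arXiv:2611.32892.

Wee, T. L. H., K. Y. Yang, Z. Fan and C. Mao, 2026 Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

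Xiong, M., H. J. Chen, R. A. Prade, Y. Wang, J. Griffith, W. E. Timberlake and J. Arnold, 1996 On the consistency of a physical mapping method to reconstruct a chromosome in vitro. Genetics 142: 267–284.

Yu, B., and T. P. Speed, 1997 Information and the clone mapping of chromosomes. Ann. Statist. 25: 169–185.
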